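\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\hP}{\hat{\mathbb{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}

\title{Conformal calibration guarantees follow from a single average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Allen et al.\ showed that a distributional regression procedure that is calibrated on its own training data gives rise, under exchangeability, to a band of distribution functions containing a calibrated forecast for the next outcome. Their theorem covers probabilistic calibration, isotonic calibration and auto-calibration. Existing proofs condition on the empirical distribution of the data, and then remove the conditioning by a separate argument for each notion. We give one argument for all three, with no conditioning and no auxiliary randomization. By definition, each notion says that certain fixed functions of the forecast and the outcome have non-positive mean. In-sample calibration makes their sample averages non-positive, and taking expectations proves the theorem. We also show that an extension to deterministic weights stated by Allen et al.\ fails in general, and that our argument proves it once two of the weights are swapped at random.
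\end{abstract}

\section{Introduction}

A predictive distribution for a real-valued outcome can only be taken at face value if it is \emph{calibrated}, meaning that the probabilities it states are borne out by the outcomes. This requirement has been formalized at several levels of strength, which are compared by \citet{GR23} and \citet{RYG26}. Exact calibration of a single forecast is usually out of reach with finite data. Conformal predictive systems \citep{VSMX19} therefore report a band of distribution functions, together with the guarantee that some forecast in the band is calibrated.

\citet{Allen25} identified a general source of such guarantees. Take a procedure that is calibrated on whatever sample it is trained on, add the new covariate to the training data with every possible outcome in turn, and form the envelope of the fitted distributions. Their main theorem states that, for exchangeable data, this envelope contains a calibrated forecast, in the sense of probabilistic calibration, isotonic calibration or auto-calibration, whichever the procedure satisfies. The theorem applies to binning and to isotonic distributional regression \citep{HZG21}, and it extends the validity of Venn predictors; see \citet[Theorem 1]{VP14} for binary and \citet[Appendix B]{Vovk17} for real-valued outcomes.

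We know of two proofs. \citet{Allen25} introduce a random index, identify the conditional law of the selected observation given the empirical distribution, and apply in-sample calibration under this law. They then return to the unconditional law of the test point in three separate computations. \citet{JZ26}, who allow for distribution shift on a standard Borel space, work directly with the conditional law of the test point, and again treat the three notions in turn. In this approach, auto-calibration follows from the tower property. Isotonic calibration needs its own verification, because it involves conditional expectations given a $\sigma$-lattice, for which the tower property fails \citep{AZ25}.

In this paper, we prove the theorem without conditioning on anything. Each of the three definitions is a list of inequalities $\E\varphi(F,Y)\le 0$ for the forecast $F$ and the outcome $Y$, and the functions $\varphi$ do not depend on the underlying probability measure. If $F_i$ is the fit at the $i$th of the $n+1$ observations, all three parts of the theorem are therefore the single line
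\[
\E\varphi(F_{n+1},Y_{n+1})=\E\Big[\frac1{n+1}\sum_{i=1}^{n+1}\varphi(F_i,Y_i)\Big]\le 0 .
\]
The conditional law given the empirical distribution, the random index and the tower property all drop out, and no result about $\sigma$-lattices is needed.

Both ingredients are familiar. Describing calibration by test functions is common in forecast evaluation \citep{NZ17,WLZ19}, and the test events that we use for the two conditional notions also occur in the computations of \citet{Allen25}. The averaging identity underlies conformal risk control \citep{ABFLS24,BR26}. Closest to our method is the work of \citet{LA24,LA25}, who use exchangeability to transfer in-sample first-order conditions for point predictions; \citet{GZ26} give a proof by conditioning in the case of the mean. Our contribution is to observe that the whole theorem of \citet{Allen25}, including its isotonic part, is an instance of this identity.

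Section~\ref{sec:main} writes the definitions in a common form and states the theorem. Section~\ref{sec:weights} deals with the weighted version in the appendix of \citet{Allen25}, and is not needed for the main result. Section~\ref{sec:disc} concludes, and Appendix~\ref{app:proofs} contains the proofs.

\section{Conformalizing by averaging}\label{sec:main}

\subsection{Calibration as a list of inequalities}\label{sec:cal}

Let $\cP$ be the set of distribution functions (CDFs) on $\R$. We give it the $\sigma$-algebra generated by the maps $f\mapsto f(y)$, which is the Borel $\sigma$-algebra of weak convergence. By one-sided continuity in $t$, both $f(t)$ and the left limit $f(t-)$ are jointly measurable in $(f,t)$. A set $U\subseteq\cP$ is an \emph{upper set} for the stochastic order if $f\in U$ and $g\le f$ pointwise imply $g\in U$. A forecast is a random element $F$ of $\cP$, and $\A(F)$ denotes the $\sigma$-lattice of events $\{F\in U\}$ with $U$ a measurable upper set. A forecast $F$ for an outcome $Y$ is
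\begin{itemize}
\item \emph{probabilistically calibrated} if $\prob(F(Y)\le\alpha)\le\alpha\le\prob(F(Y-)<\alpha)$ for all $\alpha\in(0,1)$;
\item \emph{isotonically calibrated} if $\prob(Y>y\mid\A(F))=1-F(y)$ almost surely, for all $y\in\R$;
\item \emph{auto-calibrated} if $\prob(Y\le y\mid F)=F(y)$ almost surely, for all $y\in\R$.
\end{itemize}
For an event $D$ and a $\sigma$-lattice $\A$, an integrable random variable $S$ is by definition a version of $\prob(D\mid\A)$ if $\{S>c\}\in\A$ for all $c\in\R$ and
\begin{equation}\label{eq:brunk}
\E[(\one_D-S)\one_A]\le 0\quad\text{for }A\in\A,\qquad
\E[(\one_D-S)\one_A]=0\quad\text{for }A\in\sigma(S);
\end{equation}
see \citet{Brunk63} and \citet[Definition 2.1]{AZ25}. For $S=1-F(y)$, the condition $\{S>c\}\in\A(F)$ always holds, since $\{f:f(y)<1-c\}$ is a measurable upper set. Only \eqref{eq:brunk} remains.

Put $r_y(f,t)=f(y)-\one\{t\le y\}$, so that $r_y(F,Y)=\one\{Y>y\}-(1-F(y))$, and read each equality as two inequalities. Each of the three definitions then says exactly that
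\begin{equation}\label{eq:cal}
\E\varphi(F,Y)\le 0\quad\text{for all }\varphi\in\Phi,
\end{equation}
where $\Phi$ consists of the following bounded measurable functions of $(f,t)\in\cP\times\R$:
\begin{equation}\label{eq:list}
\begin{array}{ll}
\text{probabilistic calibration:} & \one\{f(t)\le\alpha\}-\alpha\quad\text{and}\quad\alpha-\one\{f(t-)<\alpha\},\\[3pt]
\text{isotonic calibration:} & r_y(f,t)\one\{f\in U\}\quad\text{and}\quad{\pm r_y(f,t)}\one\{f(y)\in V\},\\[3pt]
\text{auto-calibration:} & \pm r_y(f,t)\one\{f\in B\}.
\end{array}
\end{equation}
Here $\alpha$ ranges over $(0,1)$, $y$ over $\R$, $U$ over the measurable upper sets, $V$ over the Borel subsets of $\R$, and $B$ over the measurable subsets of $\cP$. The second row is \eqref{eq:brunk}, and the third is the definition of ordinary conditional probability.

\subsection{Procedures and predictive systems}

Let $\X$ be any measurable space, and let $\hP=(1/m)\sum_{i=1}^m\delta_{(x_i,y_i)}$ be the empirical distribution of a sample in $\X\times\R$, with ties allowed. A \emph{procedure} $G$ returns a CDF $G^{\hP}_{x_i}$ for each such $\hP$ and each covariate value $x_i$ in the sample. As usual, this CDF is understood to depend measurably on the sample, so that it is a forecast when the sample is random.

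\begin{defn}\label{def:proc}
The procedure $G$ is \emph{calibrated}, in any of the three senses, if for every empirical distribution $\hP$ the forecast $G^{\hP}_X$ is calibrated for $Y$ in that sense when $(X,Y)\sim\hP$.
\end{defn}

Expectations under $\hP$ are sample averages. By \eqref{eq:cal}, the definition therefore says that every sample satisfies
\begin{equation}\label{eq:insample}
\frac1m\sum_{i=1}^m\varphi\big(G^{\hP}_{x_i},y_i\big)\le 0\quad\text{for all }\varphi\in\Phi .
\end{equation}

Now let $Z_i=(X_i,Y_i)$, $i=1,\dots,n+1$, be random observations, and write $\hP(y')$ for the empirical distribution of $Z_1,\dots,Z_n,(X_{n+1},y')$. The \emph{predictive system} $\Pi$ generated by $G$ is the band between
\begin{equation}\label{eq:band}
\Pi_\ell(y)=\inf_{y'\in\R}G^{\hP(y')}_{X_{n+1}}(y)\qquad\text{and}\qquad
\Pi_u(y)=\sup_{y'\in\R}G^{\hP(y')}_{X_{n+1}}(y),
\end{equation}
which do not involve $Y_{n+1}$. It \emph{contains} a forecast $F$ if, almost surely, $\Pi_\ell\le F\le\Pi_u$ on $\R$.

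\subsection{Sample averages give out-of-sample calibration}

We can now state the main theorem of \citet[Theorem 1]{Allen25}.

\begin{thm}\label{thm:main}
Suppose that $Z_1,\dots,Z_{n+1}$ are exchangeable, and that the procedure $G$ is (i) probabilistically calibrated, (ii) isotonically calibrated, or (iii) auto-calibrated. Then the predictive system \eqref{eq:band} contains a forecast that is calibrated for $Y_{n+1}$ in the same sense, namely $G^{\hP(Y_{n+1})}_{X_{n+1}}$.
\end{thm}

The proof, in Appendix~\ref{app:proofs}, takes the expectation of \eqref{eq:insample} and obtains \eqref{eq:cal}.

\begin{rem}[Other notions of calibration]
The proof does not look at the members of $\Phi$, so it applies to every notion of the form \eqref{eq:cal} with bounded measurable test functions. The functions $\pm r_y(f,t)\one\{f(y)\in V\}$ alone give threshold calibration. With $q=f^{-1}(\alpha)$, the functions $(\one\{t<q\}-\alpha)\one\{q\in V\}$ and $(\alpha-\one\{t\le q\})\one\{q\in V\}$ give quantile calibration.
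\end{rem}

\begin{rem}[Sample splitting]
Suppose that $G$ also depends on an estimation set $\mathcal D_0$, and that $Z_1,\dots,Z_{n+1}$ are exchangeable given $\mathcal D_0$. Interchanging two observations preserves the law of $(\mathcal D_0,Z_1,\dots,Z_{n+1})$, so the proof applies unchanged.
\end{rem}

\section{Weighted predictive systems}\label{sec:weights}

\subsection{Fixed weights}

\citet{Allen25} obtain Theorem~\ref{thm:main} as the unit-weight case of a statement with deterministic weights, which opens their Appendix~A. Let $w_1,\dots,w_n\ge0$, give the test point the weight $w_{n+1}=1$, and set
\[
p_i=\frac{w_i}{w_1+\dots+w_{n+1}},\qquad Q=\sum_{i=1}^{n+1}p_i\delta_{Z_i}.
\]
In this section, procedures accept all finitely supported distributions, and Definition~\ref{def:proc} is required for all of them. Hence \eqref{eq:insample} holds for weighted samples, with the corresponding weighted average. The weighted predictive system is the envelope of the CDFs $G^Q_{X_{n+1}}$ as $Y_{n+1}$ is replaced by every $y'\in\R$. The weighted statement asserts that this system also contains a calibrated forecast. This is not true in general.

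\begin{prop}\label{prop:counter}
Let $n=7$ and $w_1=\dots=w_7=1/2$. There are an exchangeable sequence and a procedure calibrated in all three senses such that no forecast in the weighted predictive system is calibrated for $Y_8$ in any of the three senses.
\end{prop}

The reason is that $Q$ is not symmetric in the observations, so a procedure can recognize the test point by its weight. The pairs $(G^Q_{X_i},Y_i)$ then need not have a common law, although the argument of \citet{Allen25} requires this. The case of unit weights, which is their main theorem, is unaffected. So is the theorem of \citet{JZ26}, whose weights are determined by the law of the data and are equal under exchangeability.

\subsection{Swapped weights}

The guarantee is restored by the random swap that \citet{BCRT23} introduced for conformal prediction with non-symmetric algorithms. For $k=1,\dots,n+1$, let $Q_k$ be obtained from $Q$ by interchanging the weights of $Z_k$ and $Z_{n+1}$. Let $\Pi^k$ be the weighted predictive system built from $Q_k$ in place of $Q$.

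\begin{prop}\label{prop:swap}
Suppose that $Z_1,\dots,Z_{n+1}$ are exchangeable, and that $K$ is independent of them with $\prob(K=k)=p_k$. If $G$ is calibrated in one of the three senses, then $\Pi^K$ contains a forecast that is calibrated for $Y_{n+1}$ in that sense.
\end{prop}

Calibration here refers to the joint law of the data and $K$. With unit weights the swap has no effect, and the statement reduces to Theorem~\ref{thm:main}.

\section{Discussion}\label{sec:disc}

The conditional expectation given a $\sigma$-lattice is a non-linear operator, which suggests that isotonic calibration should be harder to transfer than the other two notions. However, this conditional expectation never has to be computed. The forecast supplies the candidate $1-F(y)$, and the conditions \eqref{eq:brunk} for that candidate to be correct are linear in the law of $(F,Y)$. All three notions can therefore be averaged over samples in the same way.

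The proof uses exchangeability only to ensure that the $n+1$ pairs of fitted CDF and outcome are identically distributed. Fixed unequal weights can destroy this property, and with it the guarantee. The random swap works because it makes the law of the test pair the correctly weighted mixture of the laws of these pairs.

\begin{thebibliography}{99}
\small

\bibitem[Allen et~al.(2025)]{Allen25}
Allen, S., Gavrilopoulos, G., Henzi, A., Kleger, G.-R., and Ziegel, J. (2025).
In-sample calibration yields conformal calibration guarantees. arXiv:2503.03841.

\bibitem[Angelopoulos et~al.(2024)]{ABFLS24}
Angelopoulos, A.~N., Bates, S., Fisch, A., Lei, L., and Schuster, T. (2024).
Conformal risk control. In \emph{International Conference on Learning Representations}.

\bibitem[Arnold and Ziegel(2025)]{AZ25}
Arnold, S. and Ziegel, J. (2025).
Isotonic conditional laws. \emph{Bernoulli}, 31. arXiv:2307.09032.

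\bibitem[Bai and Ramdas(2026)]{BR26}
Bai, T. and Ramdas, A. (2026).
A uniform improvement to conformal risk control via a generalization of e-closure. arXiv:2610.35821.

\bibitem[Barber et~al.(2023)]{BCRT23}
Barber, R.~F., Cand\`es, E.~J., Ramdas, A., and Tibshirani, R.~J. (2023).
Conformal prediction beyond exchangeability. \emph{Annals of Statistics}, 51:816--845.

\bibitem[Brunk(1963)]{Brunk63}
Brunk, H.~D. (1963).
On an extension of the concept conditional expectation. \emph{Proceedings of the American Mathematical Society}, 14:298--304.

\bibitem[Gavrilopoulos and Ziegel(2026)]{GZ26}
Gavrilopoulos, G. and Ziegel, J. (2026).
Uncertainty quantification for expectation-calibrated predictions. arXiv:2608.26703.

\bibitem[Gneiting and Resin(2023)]{GR23}
Gneiting, T. and Resin, J. (2023).
Regression diagnostics meets forecast evaluation: Conditional calibration, reliability diagrams, and coefficient of determination. \emph{Electronic Journal of Statistics}, 17:3226--3286.

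\bibitem[Henzi et~al.(2021)]{HZG21}
Henzi, A., Ziegel, J.~F., and Gneiting, T. (2021).
Isotonic distributional regression. \emph{Journal of the Royal Statistical Society, Series B}, 83:963--993.

\bibitem[Jonkers and Ziegel(2026)]{JZ26}
Jonkers, J. and Ziegel, J. (2026).
Generalized conformal predictive systems under distributional shifts. arXiv:2606.11044.

\bibitem[Nolde and Ziegel(2017)]{NZ17}
Nolde, N. and Ziegel, J.~F. (2017).
Elicitability and backtesting: Perspectives for banking regulation. \emph{Annals of Applied Statistics}, 11:1833--1874.

\bibitem[Resin et~al.(2026)]{RYG26}
Resin, J., Yang, L., and Gneiting, T. (2026).
Hierarchies of calibration: Classification meets regression. arXiv:2606.03245.

\bibitem[van der Laan and Alaa(2024)]{LA24}
van der Laan, L. and Alaa, A. (2024).
Self-calibrating conformal prediction. arXiv:2402.07307.

\bibitem[van der Laan and Alaa(2025)]{LA25}
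van der Laan, L. and Alaa, A. (2025).
Generalized Venn and Venn-Abers calibration with applications in conformal prediction. \emph{Proceedings of Machine Learning Research}, 267:60748--60763.

\bibitem[Vovk(2017)]{Vovk17}
Vovk, V. (2017).
Universally consistent predictive distributions. arXiv:1708.01902.

\bibitem[Vovk and Petej(2014)]{VP14}
Vovk, V. and Petej, I. (2014).
Venn-Abers predictors. In \emph{Uncertainty in Artificial Intelligence}. arXiv:1211.0025.

\bibitem[Vovk et~al.(2019)]{VSMX19}
Vovk, V., Shen, J., Manokhin, V., and Xie, M. (2019).
Nonparametric predictive distributions based on conformal prediction. \emph{Machine Learning}, 108:445--474.

\bibitem[Widmann et~al.(2019)]{WLZ19}
Widmann, D., Lindsten, F., and Zachariah, D. (2019).
Calibration tests in multi-class classification: A unifying framework. arXiv:1910.11385.

\end{thebibliography}

\appendix

\section{Proofs}\label{app:proofs}

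\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\hP$ be the empirical distribution of $Z_1,\dots,Z_{n+1}$, and put $F_i=G^{\hP}_{X_i}$. The choice $y'=Y_{n+1}$ in \eqref{eq:band} shows that $\Pi$ contains $F_{n+1}$. Interchanging $Z_i$ and $Z_{n+1}$ leaves $\hP$ unchanged, and so turns $(F_{n+1},Y_{n+1})$ into $(F_i,Y_i)$. By exchangeability, these two pairs have the same law. For every $\varphi$ in the relevant row of \eqref{eq:list}, it follows that
\[
\E\varphi(F_{n+1},Y_{n+1})=\E\Big[\frac1{n+1}\sum_{i=1}^{n+1}\varphi(F_i,Y_i)\Big]\le 0,
\]
because the average is non-positive for every sample, by \eqref{eq:insample}. This is \eqref{eq:cal} for $(F_{n+1},Y_{n+1})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
Let $\X=\{1,\dots,8\}$. Given a finitely supported distribution $P$ on $\X\times\R$, split its covariate values into at most two bins. The first holds the covariate values of all atoms that have maximal mass or have outcome $1$, and the second holds the rest. Let $G^P_x$ be the CDF of $Y$ under $P$, given that $X$ lies in the bin of $x$.

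Within a bin, the forecast is a fixed CDF $f$ and the outcome has CDF $f$. Thus $r_y$ has mean zero within each bin, and $G$ is isotonically calibrated and auto-calibrated by \eqref{eq:list}. Within a bin we can also represent the outcome as $Y=f^{-1}(W)$ with $W$ standard uniform. Then $f(Y-)\le W\le f(Y)$, which gives probabilistic calibration.

Let $Z_1,\dots,Z_8$ be a uniformly random ordering of $(1,0),\dots,(4,0),(5,1),\dots,(8,1)$. For every $y'$, the point $(X_8,y')$ is the only atom of maximal mass in the weighted sample. Its bin consists of this point and the three or four training points with outcome $1$. Any forecast $F$ in the weighted predictive system therefore satisfies
\[
F(0)\le\frac{1}{1+3/2}=\frac25\quad\text{almost surely}.
\]
Hence $\prob(F(Y_8)\le 2/5)\ge\prob(Y_8=0)=1/2$, and $F$ is not probabilistically calibrated. Moreover, $\E[-r_0(F,Y_8)]\ge 1/2-2/5>0$. The function $-r_0$ occurs in the second and third rows of \eqref{eq:list}, with $V=\R$ and $B=\cP$, so $F$ is neither isotonically calibrated nor auto-calibrated.
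\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:swap}]
The choice $y'=Y_{n+1}$ shows that $\Pi^K$ contains $F=G^{Q_K}_{X_{n+1}}$. Interchanging $Z_k$ and $Z_{n+1}$ turns $(G^{Q_k}_{X_{n+1}},Y_{n+1})$ into $(G^{Q}_{X_k},Y_k)$, so these pairs have the same law. For every $\varphi\in\Phi$, the independence of $K$ and the weighted form of \eqref{eq:insample} give
\[
\E\varphi(F,Y_{n+1})=\sum_{k=1}^{n+1}p_k\,\E\varphi\big(G^{Q_k}_{X_{n+1}},Y_{n+1}\big)
=\E\Big[\sum_{k=1}^{n+1}p_k\,\varphi\big(G^{Q}_{X_k},Y_k\big)\Big]\le 0.\qedhere
\]
\end{proof}

\end{document}
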